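\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{ass}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\calX}{\mathcal X}
\newcommand{\calN}{\mathcal N}
\newcommand{\calS}{\mathcal S}
\newcommand{\fm}{\hat f_m}
\newcommand{\Pz}{\mathrm P_0}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{A short proof of the coverage theorem for sparse spectral\\
variational Gaussian process regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a one-page proof of the theorem of Nieman, Szabo and van Zanten on the
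frequentist coverage of variational credible balls with spectral inducing
variables. A single comparison of the posterior precision matrix with its
expectation controls both the centre and the radius of the ball. The only
probabilistic tools are the inequalities of Markov and Jensen. The proof gives
finite-sample bounds that are uniform in the prior eigenvalues and in the true
function, under weaker assumptions than the original result. By a separate
argument we show that for a fixed prior the restriction on the number of
inducing variables can be dropped.
\end{abstract}

\section{Introduction}

When a posterior distribution is replaced by a cheaper approximation, its
credible sets change as well, and one has to ask whether they still contain the
true parameter. In Gaussian process (GP) regression a standard approximation is
the inducing variable method of \cite{titsias}. Its Kullback--Leibler distance
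to the posterior was bounded in \cite{burt}, and contraction rates were obtained
in \cite{nsz22} and, with data-driven tuning, in \cite{ns25}. Pointwise credible
intervals under a Brownian motion prior are treated in \cite{travis}.

For $L^2$-credible balls and population spectral features, the question was
answered by Nieman, Szabo and van Zanten \cite[Theorem~9]{nsz}. They showed that
coverage is governed by an explicit ratio, which compares the squared error of
the variational posterior mean with the posterior spread. The same phenomenon
occurs in the Gaussian sequence model \cite{knapik}, where the posterior is
diagonal. In regression the additional difficulty is that the random design
couples the coordinates.

The proof in \cite{nsz}, which occupies Appendices A.1 and A.3--A.6 there,
adapts kernel ridge regression techniques from \cite{yang,hadji}. The posterior
mean is written as the root of a score operator, and its mean squared error is
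bounded through an inequality in which it appears on both sides. This calls for
exponential tail bounds on the design and for a moment bound on the estimator
when the design is atypical. The radius is studied separately, by a trace
perturbation argument, Gershgorin's theorem, a Laplace transform and an
inequality from \cite{opper}.

We show that these steps can be avoided. Coverage is a probability, so nothing
needs to be known about the estimator on a set of designs of vanishing
probability, and the speed at which that probability vanishes is irrelevant. On
the remaining designs one inequality lets us replace the random precision matrix
by its diagonal expectation, in the normal equations and in the posterior
covariance at once. What is left is the variance of a sum of independent
variables.

The ingredients are elementary and have earlier sources. From \cite{nsz} we keep
the centring at the population ridge solution, the variance calculation at that
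point, and the comparison of bias with radius. The form of the normal equations
that we use is standard in ridge regression \cite{smale,hsu}, and the second
moment bound for the Gram matrix is familiar from series estimation
\cite{newey}. The closest later work known to us is \cite{durastanti}, which
gives a finite-sample coverage dichotomy for truncated priors on the sphere. That
paper also works on a single design event and allows unbounded truths. Its event
comes from the matrix Chernoff inequality, which admits more basis functions than
our second moment bound does.

\paragraph{Contributions.}
\begin{itemize}
\item We prove all three parts of \cite[Theorem~9]{nsz} directly from the formula
for the variational posterior. The radius and contraction theorems
\cite[Theorems~8 and~5]{nsz} follow from the same estimates.
\item The true function need not be bounded, the condition $m^2n^{-1}\log n\to0$
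on the number $m$ of inducing variables becomes $m^2/n\to0$, and the prior
eigenvalues may depend on the sample size $n$.
\item As a complement, we show that for a fixed prior the theorem holds with no
condition on $m$, and also for the true posterior. Here uniform convergence of
the Mercer series can replace uniform boundedness of the eigenfunctions.
\end{itemize}

\paragraph{Outline.} Section~\ref{s:model} introduces the model and computes the
variational posterior. The results are stated in Section~\ref{s:uq} and
illustrated in Section~\ref{s:examples}. Appendix~\ref{a:main} contains the
entire proof of the coverage theorem. The complement is proved in
Appendix~\ref{a:ext} and the corollaries in Appendix~\ref{a:cor}; neither is used
in Appendix~\ref{a:main}.

\paragraph{Notation.} The symbol $\|\cdot\|$ stands for the $L^2$-norm of a
function, the Euclidean norm of a vector and the operator norm of a matrix. The
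Frobenius norm of $A$ is $\|A\|_F$ and its transpose is $A'$. We write
$A\preceq B$ if $B-A$ is positive semidefinite. The relation $a\lesssim b$ means
that $a$ is at most a constant multiple of $b$, and $a\asymp b$ means
$a\lesssim b\lesssim a$.

\section{Spectral variational approximations}\label{s:model}

We observe
\[
y_i=f_0(x_i)+\varepsilon_i,\qquad i=1,\dots,n,
\]
where the $x_i$ have law $\mu$ on $\calX\subseteq\mathbb R^d$, the
$\varepsilon_i$ have law $\calN(0,\sigma^2)$ with $\sigma>0$ fixed, all these
variables are independent, and $f_0\in L^2(\calX,\mu)$. Both probability and
expectation in this model are denoted by $\Pz$. The prior $\Pi$ is a centred GP
with covariance kernel
\begin{equation}\label{e:mercer}
k(x,z)=\sum_{j=1}^\infty\lambda_j\varphi_j(x)\varphi_j(z),
\end{equation}
where $\lambda_1\ge\lambda_2\ge\dots\ge0$ are summable and $(\varphi_j)$ is an
orthonormal basis of $L^2(\calX,\mu)$. The following is the standing assumption
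of \cite{nsz}.

\begin{ass}\label{a:bound}
There is a finite $C_\varphi$ such that $|\varphi_j(x)|\le C_\varphi$ for all $j$
and $x$.
\end{ass}

The population spectral features are $u_j=\ip{f,\varphi_j}$, $j=1,\dots,m$.
Features with zero prior variance are discarded, so that $\lambda_m>0$. Let
$\Lambda=\diag(\lambda_1,\dots,\lambda_m)$ and
$\phi_i=(\varphi_1(x_i),\dots,\varphi_m(x_i))'$, and let $\Phi$ be the matrix with
rows $\phi_1',\dots,\phi_n'$. Orthonormality gives $\Pz\phi_i\phi_i'=I$. Define
\begin{equation}\label{e:AD}
A=\sigma^2\Lambda^{-1}+\Phi'\Phi,\qquad
D=\Pz A=\sigma^2\Lambda^{-1}+nI=\diag(n/\nu_j)_{j\le m},\qquad
\nu_j=\frac{n\lambda_j}{\sigma^2+n\lambda_j}.
\end{equation}

The variational posterior $\Psi(\,\cdot\,|\bs x,\bs y)$ of \cite{titsias}
minimises the Kullback--Leibler divergence to the posterior among the laws
$\int\Pi(\,\cdot\,|\bs u)\,d\Psi_{\bs u}(\bs u)$ with $\Psi_{\bs u}$ Gaussian.
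Under each of these laws, $f-\sum_{j\le m}u_j\varphi_j$ is independent of $\bs u$
and keeps its centred prior distribution. Up to an additive constant, the
divergence therefore equals
\[
D_{\mathrm{KL}}\big(\Psi_{\bs u}\,\|\,\calN(0,\Lambda)\big)
+\frac1{2\sigma^2}\int\|\bs y-\Phi\bs u\|^2\,d\Psi_{\bs u}(\bs u),
\]
which is minimised by the posterior in the linear model
$\bs y=\Phi\bs u+\bs\varepsilon$. Hence, under $\Psi(\,\cdot\,|\bs x,\bs y)$,
\begin{equation}\label{e:vp}
\bs u\sim\calN(\hat\theta,\sigma^2A^{-1})\ \text{ with }\
\hat\theta=A^{-1}\Phi'\bs y,\qquad
\ip{f,\varphi_j}\sim\calN(0,\lambda_j)\ \text{ for } j>m,
\end{equation}
all independently. This agrees with \cite[(2.11)--(2.12)]{nsz}. The variational
posterior mean is $\fm=\sum_{j\le m}\hat\theta_j\varphi_j$.

\section{Uncertainty quantification}\label{s:uq}

Fix $\gamma\in(0,1)$. The credible ball has centre $\fm$, and its radius $\rho_n$
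is determined by
\[
\Psi\big(\|f-\fm\|\le\rho_n\,\big|\,\bs x,\bs y\big)=1-\gamma .
\]
With $\theta_j=\ip{f_0,\varphi_j}$, the squared bias, variance and spread terms
of \cite{nsz} are
\[
B_n=\sum_{j\le m}(1-\nu_j)^2\theta_j^2+\sum_{j>m}\theta_j^2,\qquad
W_n=\frac1n\sum_{j\le m}\nu_j^2,\qquad
V_n=\frac1n\sum_{j\le m}\nu_j+\sum_{j>m}\lambda_j .
\]
Since $\nu_j\le1$, we have $W_n\le V_n$ and $W_n\le m/n$. Set
$R_n=(B_n+W_n)/V_n$.

\subsection{Coverage of the credible ball}

The next theorem contains \cite[Theorem~9]{nsz}, where statements 1--3 are
obtained for bounded $f_0$ and $m^2n^{-1}\log n\to0$. We prove it in
Appendix~\ref{a:main}.

\begin{theorem}\label{t:main}
Under Assumption~\ref{a:bound} there is a constant $C$, depending only on
$\sigma$, $\gamma$ and $C_\varphi$, such that for all $n,m\ge1$, $M>0$ and
$f_0\in L^2(\calX,\mu)$,
\begin{align}
\Pz(\|\fm-f_0\|>M\rho_n)&\le C\Big(\frac{m^2}n+\frac{R_n}{M^2}\Big),
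\label{e:miss}\\
\Pz(\|\fm-f_0\|\le M\rho_n)&\le C\Big(\frac{m^2}n+\frac{1+M^2}{R_n}\Big).
\label{e:cover}
\end{align}
In particular, when $m=m_n$ satisfies $m^2/n\to0$,
\begin{enumerate}
\item $R_n\to0$ implies $\Pz(\|\fm-f_0\|\le\rho_n)\to1$;
\item $R_n\lesssim1$ implies $\Pz(\|\fm-f_0\|\le M_n\rho_n)\to1$ whenever
$M_n\to\infty$;
\item $R_n\to\infty$ implies $\Pz(\|\fm-f_0\|\le M\rho_n)\to0$ for each fixed
$M>0$.
\end{enumerate}
\end{theorem}

\begin{remark}
The proof rests on the event $\|A-D\|\le n/2$. As $D\succeq nI$, on this event
$A$ and $D$ are comparable as quadratic forms, and moreover
$\|A^{-1}v\|\le2\|D^{-1}v\|$ for all $v$. The first property gives a squared
radius of order $V_n$. The second gives the variance term $W_n=n\tr D^{-2}$.
Comparability of quadratic forms alone would only give $\tr D^{-1}$ in its place,
which is not enough for statement~1.
\end{remark}

The estimates in the proof also describe the size of the ball and the contraction
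rate, which recovers \cite[Theorems~8 and~5]{nsz}. See Appendix~\ref{a:size}.

\begin{corollary}\label{c:size}
Let Assumption~\ref{a:bound} hold, let $m^2/n\to0$ and let
$f_0\in L^2(\calX,\mu)$. Then $\Pz(C^{-1}V_n\le\rho_n^2\le CV_n)\to1$ for a
constant $C$ depending only on $\sigma$ and $\gamma$, and for every
$M_n\to\infty$,
\[
\Pz\Psi\big(\|f-f_0\|^2\ge M_n^2(B_n+W_n+V_n)\,\big|\,\bs x,\bs y\big)\to0 .
\]
\end{corollary}

\subsection{Arbitrarily many inducing variables}

It is noted in \cite[Remark~4]{nsz} that the growth condition on $m$ can be
relaxed at the cost of a remainder term in the mean squared error, as in
\cite{hadji}. For a fixed prior neither the condition nor the remainder is
needed. We now also allow $m=\infty$, which stands for the true posterior, and we
do not impose Assumption~\ref{a:bound}. Put
\[
\kappa=\sup_{x\in\calX}k(x,x),\qquad
\eta_n=\sup_{x\in\calX}\frac1n\sum_{j=1}^\infty\nu_j\varphi_j(x)^2
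\le\frac{\kappa}{\sigma^2}.
\]

\begin{theorem}\label{t:ext}
If $\kappa<\infty$, there is a constant $C$, depending only on $\sigma$, $\gamma$
and $\kappa$, such that for all $n\ge1$, $1\le m\le\infty$, $M>0$ and
$f_0\in L^2(\calX,\mu)$,
\begin{align}
\Pz\|\fm-f_0\|^2&\le C(B_n+W_n),\label{e:mse}\\
\Pz(\|\fm-f_0\|>M\rho_n)&\le C\sqrt{R_n}/M,\label{e:miss2}\\
\Pz(\|\fm-f_0\|\le M\rho_n)&\le C\big(\eta_n+(1+M^2)/R_n\big).\label{e:cover2}
\end{align}
If in addition $k$ does not depend on $n$ and \eqref{e:mercer} converges
uniformly, then $\eta_n\to0$, and statements 1--3 of Theorem~\ref{t:main} hold
for every sequence $m_n$.
\end{theorem}

Assumption~\ref{a:bound} implies both $\kappa<\infty$ and uniform convergence. By
Mercer's theorem, so does continuity of $k$ when $\calX$ is compact and equal to
the support of $\mu$.

The proof, given in Appendix~\ref{a:ext}, uses no exceptional event. It builds on
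the exchangeability argument of Mourtada and Rosasco \cite{mourtada} (see also
\cite{vaskevicius}) and on the second order resolvent identity used in
\cite{lin}. The risk bound of \cite{mourtada} concerns a well-specified model and
has $\nu_j$ and $1-\nu_j$ where $W_n$ and $B_n$ have their squares, so it does
not imply \eqref{e:mse}.

\section{Examples}\label{s:examples}

We return to the two families of priors considered in \cite{nsz}. Let
$\calS^\beta$ be the set of $f\in L^2(\calX,\mu)$ with
$\sum_jj^{2\beta/d}\ip{f,\varphi_j}^2<\infty$.

\subsection{Polynomial decay}

Theorem~\ref{t:ext} extends the coverage statements of
\cite[Corollary~11]{nsz} beyond the range $m\asymp n^r$, $r<1/2$. The calculation
is in Appendix~\ref{a:poly}.

\begin{corollary}\label{c:poly}
Let $k$ be a fixed bounded kernel for which \eqref{e:mercer} converges uniformly
and $\lambda_j\asymp j^{-1-2\alpha/d}$ with $\alpha>0$. Let $m=m_n\to\infty$.
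\begin{enumerate}
\item If $f_0\in\calS^\alpha$ and $M_n\to\infty$, then
$\Pz(\|\fm-f_0\|\le M_n\rho_n)\to1$.
\item If $f_0\in\calS^\alpha$ and $m=o(n^{d/(d+2\alpha)})$, then
$\Pz(\|\fm-f_0\|\le\rho_n)\to1$.
\item If $0<\beta<\alpha$, then some $f_0\in\calS^\beta$ satisfies
$\Pz(\|\fm-f_0\|\le M\rho_n)\to0$ for all $M>0$.
\end{enumerate}
\end{corollary}

In particular, the choice $m\asymp n^{d/(d+2\alpha)}$ is now covered for all
$\alpha>0$, and not only for $\alpha>d/2$.

\subsection{Exponential decay}

The second family has $\lambda_{n,j}\asymp\exp(-\tau_nj^{1/d})$ with
$\tau_n\to0$. Here $\kappa$ grows with $n$, so the constant in
Theorem~\ref{t:ext} is not uniform in $n$. The constant in Theorem~\ref{t:main}
does not involve the eigenvalues, so that theorem applies to these priors without
change, as is required in \cite[Corollary~13]{nsz}.

\appendix

\section{Proof of Theorem~\ref{t:main}}\label{a:main}

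Implicit constants depend only on $\sigma$, $\gamma$ and $C_\varphi$. We may
assume $m\le n$, since otherwise both bounds are trivial.

\paragraph{The design.} Each of the $m^2$ entries of
$A-D=\sum_i(\phi_i\phi_i'-I)$ is centred, with variance at most $nC_\varphi^2$.
By Markov's inequality for $\|A-D\|_F^2$, the event $\Omega=\{\|A-D\|\le n/2\}$
satisfies
\begin{equation}\label{e:omega}
\Pz(\Omega^c)\le4C_\varphi^2m^2/n .
\end{equation}
Since $D\succeq nI$, on $\Omega$ we have, for all $v\in\mathbb R^m$,
\begin{equation}\label{e:compare}
\tfrac12D\preceq A\preceq\tfrac32D,\qquad
\|D^{-1}Av\|\ge\|v\|-\|D^{-1}(A-D)v\|\ge\tfrac12\|v\| .
\end{equation}

\paragraph{The radius.} By \eqref{e:vp}, the variational posterior covariance has
trace $T=\sigma^2\tr A^{-1}+\sum_{j>m}\lambda_j$. Diagonalising this covariance
shows that, given the data, $\|f-\fm\|^2/T$ is distributed as
$Q=\sum_jw_jZ_j^2$, with standard normal $Z_j$ and weights $w_j\ge0$ summing to
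one. We have $\E Q=1$, and $\E Q^{-1/4}\le\E|Z_1|^{-1/2}<\infty$ by convexity of
$t\mapsto t^{-1/4}$. Markov's inequality for $Q$ and for $Q^{-1/4}$ gives
\begin{equation}\label{e:quantile}
\gamma\le T/\rho_n^2,\qquad 1-\gamma\le(\rho_n^2/T)^{1/4}\,\E|Z_1|^{-1/2}.
\end{equation}
Thus $\rho_n^2\asymp T$. As $V_n=\tr D^{-1}+\sum_{j>m}\lambda_j$, the first part
of \eqref{e:compare} yields
\begin{equation}\label{e:radius}
\rho_n^2\asymp T\asymp V_n\quad\text{on }\Omega .
\end{equation}

\paragraph{The centre.} Let $\bar\theta=(\nu_j\theta_j)_{j\le m}$ and
$\bar f=\sum_{j\le m}\bar\theta_j\varphi_j$, so that $\|f_0-\bar f\|^2=B_n$. Put
$\Delta=\|\fm-\bar f\|=\|\hat\theta-\bar\theta\|$. The vector
\begin{equation}\label{e:xi}
\xi:=A(\hat\theta-\bar\theta)=\Phi'\bs y-A\bar\theta
=\sum_{i=1}^n\big(y_i-\bar f(x_i)\big)\phi_i-\sigma^2\Lambda^{-1}\bar\theta
\end{equation}
is centred, because $\Pz\xi_j=n\theta_j-D_{jj}\bar\theta_j=0$. It is an i.i.d.\
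sum minus a constant, so
\[
\Pz\xi_j^2\le n\,\Pz\big[(y_1-\bar f(x_1))^2\varphi_j(x_1)^2\big]
\le n(\sigma^2+C_\varphi^2B_n).
\]
On $\Omega$ the second part of \eqref{e:compare} gives $\Delta\le2\|D^{-1}\xi\|$.
Therefore
\begin{equation}\label{e:centre}
\Pz1_\Omega\Delta^2\le4\sum_{j\le m}\frac{\nu_j^2}{n^2}\,\Pz\xi_j^2
\le4(\sigma^2+C_\varphi^2B_n)W_n\lesssim W_n+\frac mnB_n .
\end{equation}

\paragraph{Coverage.} Split $\Omega$ into
$E_1=\Omega\cap\{\|\fm-f_0\|>M\rho_n\}$ and $E_2=\Omega\setminus E_1$. The error
$\|\fm-f_0\|$ differs from $\sqrt{B_n}$ by at most $\Delta$. By \eqref{e:radius}
and $W_n\le V_n$, it follows that
\[
M^2V_n\lesssim B_n+\Delta^2\quad\text{on }E_1,\qquad
B_n+W_n\lesssim(1+M^2)V_n+\Delta^2\quad\text{on }E_2 .
\]
Integrating each inequality over its event and using \eqref{e:centre}, we obtain
\[
\Pz(E_1)\lesssim\frac{R_n}{M^2},\qquad
\Pz(E_2)\lesssim\frac{1+M^2}{R_n}+\frac mn .
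\]
Adding \eqref{e:omega} proves \eqref{e:miss} and \eqref{e:cover}. Statements 1
and 2 follow from \eqref{e:miss} with $M=1$ and $M=M_n$, and statement 3 follows
from \eqref{e:cover}.\qed

\section{Proof of Theorem~\ref{t:ext}}\label{a:ext}

Implicit constants now depend only on $\sigma$, $\gamma$ and $\kappa$. We keep
the notation of Appendix~\ref{a:main}. The relations \eqref{e:quantile},
\eqref{e:xi} and $\Pz\xi=0$ did not use Assumption~\ref{a:bound}, and the
derivation of \eqref{e:quantile} applies to the true posterior as well. We show
below that
\begin{equation}\label{e:three}
\Pz T\lesssim V_n,\qquad \Pz T^{-1}\lesssim V_n^{-1},\qquad
\Pz\Delta^2\lesssim W_n+\eta_nB_n .
\end{equation}
The last bound implies \eqref{e:mse}. Since $\rho_n^2\asymp T$, the Markov and
Cauchy--Schwarz inequalities give
\[
\Pz(\|\fm-f_0\|>M\rho_n)
\le M^{-1}\big(\Pz\|\fm-f_0\|^2\;\Pz\rho_n^{-2}\big)^{1/2}\lesssim\sqrt{R_n}/M,
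\]
which is \eqref{e:miss2}. On the event $\|\fm-f_0\|\le M\rho_n$ we have
$B_n+W_n\lesssim V_n+M^2T+\Delta^2$, and integration over this event gives
\eqref{e:cover2}. Finally, for every $J$ with $\lambda_J>0$,
\[
\eta_n\le\frac{\kappa}{n\lambda_J}
+\frac1{\sigma^2}\sup_{x\in\calX}\sum_{j>J}\lambda_j\varphi_j(x)^2,
\]
so $\eta_n\to0$ for a fixed kernel with uniformly convergent Mercer series.

It remains to prove \eqref{e:three}. First let $m<\infty$. Write
$A_0=\sigma^2\Lambda^{-1}$ and $c=1+\kappa/\sigma^2$, so that $A\succeq A_0$ and
$\phi_i'A_0^{-1}\phi_i\le c-1$.

\paragraph{The spread.} With $H=A-D$, two applications of the resolvent identity
give
\[
A^{-1}=D^{-1}-D^{-1}HD^{-1}+D^{-1}HA^{-1}HD^{-1}.
\]
Here $\Pz H=0$, and by independence
\[
0\preceq\Pz[HA^{-1}H]\preceq\Pz[HA_0^{-1}H]
=n\,\Pz\big[(\phi_1'A_0^{-1}\phi_1)\phi_1\phi_1'\big]-nA_0^{-1}\preceq(c-1)nI .
\]
We obtain the following matrix form of \cite[Lemma~2]{mourtada}:
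\begin{equation}\label{e:inverse}
D^{-1}\preceq\Pz A^{-1}\preceq D^{-1}+(c-1)nD^{-2}\preceq cD^{-1}.
\end{equation}
This proves $\Pz T\lesssim V_n$. Next,
$(\tr D^{-1})^2\le\tr(A^{-1})\tr(D^{-1}AD^{-1})$ by Cauchy--Schwarz, so that
\[
\frac{V_n}T\le1+\frac{\tr D^{-1}}{\sigma^2\tr A^{-1}}
\le1+\frac{\tr(D^{-1}AD^{-1})}{\sigma^2\tr D^{-1}} .
\]
The right-hand side has expectation $1+\sigma^{-2}$, which proves the second
bound in \eqref{e:three}.

\paragraph{The noise.} Let $g=f_0-\bar f$,
$\zeta_i=g(x_i)\phi_i-\Pz[g(x_i)\phi_i]$ and $S=\sum_{i\le n}\zeta_i$. Since the
vector \eqref{e:xi} is centred, it equals $\Phi'\bs\varepsilon+S$. Conditioning
on the design and using $\Phi'\Phi=A-A_0$, we find
\begin{equation}\label{e:split}
\Pz\Delta^2=\sigma^2\,\Pz\big[\tr A^{-1}-\|A_0^{1/2}A^{-1}\|_F^2\big]
+\Pz\|A^{-1}S\|^2 .
\end{equation}
Keep only the diagonal entries in the Frobenius norm. Jensen's inequality and the
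lower bound in \eqref{e:inverse} then give
\[
\Pz\|A_0^{1/2}A^{-1}\|_F^2\ge\sum_{j\le m}(A_0)_{jj}\big(\Pz(A^{-1})_{jj}\big)^2
\ge\tr(A_0D^{-2})=\tr D^{-1}-W_n .
\]
By \eqref{e:inverse} we also have $\Pz\tr A^{-1}\le\tr D^{-1}+(c-1)W_n$. Hence
the first term in \eqref{e:split} is at most $c\sigma^2W_n$.

\paragraph{The signal.} Draw one more independent design point $x_{n+1}$, and put
$\phi=\phi_{n+1}$, $\zeta=\zeta_{n+1}$, $A_+=A+\phi\phi'$ and $S_+=S+\zeta$. Let
$r^2=\Pz\|A^{-1}S\|^2$, which is finite because $A\succeq A_0$. By independence
and \eqref{e:inverse},
\[
q:=\Pz[\zeta'A^{-1}\zeta]\le c\,\Pz[\zeta'D^{-1}\zeta]
\le c\,\Pz\big[g(x_{n+1})^2\phi'D^{-1}\phi\big]\le c\,\eta_nB_n .
\]
It thus suffices to show $r^2\lesssim q$. Consider
\[
U=\phi'A^{-1}S,\qquad X=\phi'A_+^{-1}\zeta,\qquad Y=\phi'A_+^{-1}S_+ .
\]
Then $\Pz U^2=r^2$. Also $\Pz X^2\le q$, since
$X^2\le(\phi'A_+^{-1}\phi)(\zeta'A_+^{-1}\zeta)\le\zeta'A^{-1}\zeta$. The identity
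$\phi'A^{-1}=(1+\phi'A^{-1}\phi)\,\phi'A_+^{-1}$ shows that $|U|\le c|Y-X|$. Both
$A_+$ and $S_+$ are symmetric in the $n+1$ design points, and
$\sum_{i\le n+1}\phi_i\phi_i'\preceq A_+$, so
\[
\Pz Y^2=\frac1{n+1}\,\Pz\sum_{i=1}^{n+1}(\phi_i'A_+^{-1}S_+)^2
\le\frac{\Pz[S_+'A_+^{-1}S_+]}{n+1}=\Pz[\zeta'A_+^{-1}S_+].
\]
From $A_+^{-1}=A^{-1}-A_+^{-1}\phi\phi'A^{-1}$ we get
\[
\zeta'A_+^{-1}S_+=\zeta'A_+^{-1}\zeta+\zeta'A^{-1}S-XU .
\]
The middle term has mean zero by independence, so $\Pz Y^2\le q+r\sqrt q$.
Consequently
\[
r^2\le2c^2(2q+r\sqrt q)\le4c^2q+2c^4q+r^2/2,
\]
and $r^2\le12c^4q$. This completes the proof of \eqref{e:three} for finite $m$.

\paragraph{The true posterior.} Let $k_m$ be the $m$-th partial sum of
\eqref{e:mercer}, with $k_\infty=k$. Put $\bs k_m(x)=(k_m(x,x_i))_{i\le n}$ and
$G_m=\sigma^2I+[k_m(x_i,x_l)]_{i,l\le n}$. The formulas
\[
\fm(x)=\bs k_m(x)'G_m^{-1}\bs y,\qquad
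T=\sum_{j=1}^\infty\lambda_j-\int\bs k_m(x)'G_m^{-1}\bs k_m(x)\,d\mu(x)
\]
hold for finite $m$ by Woodbury's identity, and for $m=\infty$ by Gaussian
conditioning. Fix $n$ and let $m\to\infty$. Then $k_m\to k$ pointwise with
$|k_m|\le\kappa$, so $\Delta$ and $T$ converge to their values at $m=\infty$. The
same is true of $B_n$, $W_n$ and $V_n$. Fatou's lemma now extends
\eqref{e:three} to $m=\infty$.\qed

\section{Proof of the corollaries}\label{a:cor}

\subsection{Proof of Corollary~\ref{c:size}}\label{a:size}

The first claim is \eqref{e:omega} combined with \eqref{e:radius}. The
variational posterior expectation of $\|f-f_0\|^2$ equals
$\|\fm-f_0\|^2+T\le2B_n+2\Delta^2+T$. By \eqref{e:radius} and \eqref{e:centre},
its integral over $\Omega$ is at most a multiple of $B_n+W_n+V_n$. Markov's
inequality and \eqref{e:omega} therefore bound the expression in the second claim
by a multiple of $M_n^{-2}+m^2/n$.\qed

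\subsection{Proof of Corollary~\ref{c:poly}}\label{a:poly}

Let $J=n^{d/(d+2\alpha)}$ and $\ell=m\wedge J$, so that $\ell\to\infty$. We have
$\nu_j\asymp1\wedge n\lambda_j$ and $1-\nu_j\asymp1\wedge(j/J)^{1+2\alpha/d}$.
Hence $V_n\asymp\ell/n+\sum_{j>\ell}\lambda_j\asymp\ell^{-2\alpha/d}$. For
$f_0\in\calS^\alpha$, dominated convergence gives
\[
\frac{B_n}{V_n}\lesssim
\sum_{j=1}^\infty\Big(1\wedge\frac j\ell\Big)j^{2\alpha/d}\theta_j^2\to0,
\]
and so $R_n\lesssim1$. If also $m=o(J)$, then
$W_n/V_n\lesssim m^{1+2\alpha/d}/n\to0$, and so $R_n\to0$. For the third claim
take, as in \cite{nsz}, $\theta_j=j^{-1/2-s/d}$ with $\beta<s<\alpha$. Then
$f_0\in\calS^\beta$ and $B_n\gtrsim\sum_{j>\ell}\theta_j^2\asymp\ell^{-2s/d}$, so
$R_n\to\infty$. Theorem~\ref{t:ext} gives the conclusion in each case.\qed

\end{document}
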